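\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\users}{\mathcal{U}}
\newcommand{\facs}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Tight Bounds on the Price-of-Fair-Sharing for Group-Strategyproof Mechanisms in Covering Programs of Bounded Row Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Group-Strategyproof Fair Sharing in Row-Sparse Covering Programs}
\institute{}
\maketitle

\begin{abstract}
We ask how much of the cost of a {\it covering integer program (CIP)} can be recovered by a deterministic group-strategyproof mechanism whose payments satisfy the {\it core property}. Aarts, Dentes, Wu \& Shmoys bound this {\it price-of-fair-sharing} by $2\Delta$, where $\Delta$ is the largest number of users reached by one facility. Their bound makes no use of the row sparsity $\Gamma$, the largest number of facilities that reach one user. For $\Gamma\ge2$, we show that the optimal worst-case price for cross-monotonic cost-shares is $\Theta(\min\{\Delta,\sqrt{\Gamma\Delta}\})$, and we attain it in polynomial time. Other group-strategyproof mechanisms with the core property can gain at most a factor $O(\log\Gamma)$. For every fixed $\Gamma\ge 2$, we determine the optimal worst-case price over all such mechanisms in three measures of size. It is $\Theta(\sqrt\Delta)$, it is $\Theta(n^{(\Gamma-1)/\Gamma})$ with $n$ facilities, and it is $\Theta(k^{(\Gamma-1)/(2\Gamma-1)})$ on outcomes that serve at most a given number $k$ of users. The case $\Gamma=2$ closes the gap between $k^{1/3}$ and $k^{1/2}$ that Immorlica, Mahdian \& Mirrokni left for vertex cover. The upper bounds allow arbitrary costs and contributions, and the lower bounds hold already for unit-cost set cover.
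\end{abstract}

\section{Introduction}

A cost allocation has the {\it core property} if no group of users is charged more than it would spend to serve itself. Following Deng, Ibaraki \& Nagamochi \cite{DIN} and Goemans \& Skutella \cite{GS}, such allocations are usually obtained from LP duality. Aarts, Dentes, Wu \& Shmoys \cite{ADWS} carried this approach over to general {\it covering integer programs} (CIPs). They call the ratio of the service cost to the recovered cost the {\it price-of-fair-sharing}, and they show that either kind of sparsity keeps it small. If each facility reaches at most $\Delta$ users, the price is $O(1+\log\Delta)$. If each user is reached by at most $\Gamma$ facilities, it is at most $\Gamma$.

Less is understood when the provider must also elicit private valuations through a group-strategyproof mechanism. The standard tool is a cross-monotonic cost-sharing scheme \cite{MS}. Building on Li, Sun, Wang \& Lou \cite{LSWL}, Aarts \textit{et al.} give such a scheme with price $2\Delta$, and they point to a lower bound of $\Delta$ due to Immorlica, Mahdian \& Mirrokni \cite{IMM}. However, that lower bound concerns cross-monotonic schemes, and it uses instances in which every user can choose among very many facilities. The effect of row sparsity was unresolved even for unit-cost vertex cover, where $\Gamma=2$. On sets of $k$ users, the bounds in \cite{IMM} for that game are $\Omega(k^{1/3})$ and $2\sqrt{k}$.

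We determine the effect of row sparsity. Our first result is a polynomial-time cross-monotonic scheme for general CIPs with price $(1+\epsilon)\min\{\Delta,2\sqrt{\Gamma\Delta}\}$. Up to an absolute constant, this is optimal among cross-monotonic schemes for all $\Gamma,\Delta\ge2$. Our second result is a different scheme, based on hashing, that leads to the optimal exponents in the number of facilities and in the number of users served.

The lower bounds are not confined to cross-monotonic schemes. They apply to every deterministic group-strategyproof mechanism whose payments have the core property. The distinction matters, since Immorlica \& Pountourakis \cite{IP} showed that a group-strategyproof mechanism for edge cover can recover more than any cross-monotonic scheme. For set cover, and without requiring the core property, they proved a lower bound of $19/18$. With the core property, we obtain polynomial lower bounds. Table~\ref{tab:results} lists the results for fixed $\Gamma$.

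\begin{table}[t]
\centering
\caption{The optimal worst-case price-of-fair-sharing of deterministic group-strategyproof mechanisms with the core property. Hidden constants depend only on $\Gamma$. All upper bounds come from polynomial-time cross-monotonic schemes. In the third row, $k$ is known to the designer and the population may be larger than $k$.}
\label{tab:results}
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lll}
\hline
Measure of size & Fixed $\Gamma\ge 2$ & $\Gamma=2$\\
\hline
Column sparsity $\Delta$ & $\Theta(\Delta^{1/2})$ & $\Theta(\Delta^{1/2})$\\
Facilities $n$ & $\Theta(n^{(\Gamma-1)/\Gamma})$ & $\Theta(n^{1/2})$\\
Users served $k$ & $\Theta(k^{(\Gamma-1)/(2\Gamma-1)})$ & $\Theta(k^{1/3})$\\
Population $m$ & $\Omega(m^{1/4})$, \ $O(m^{(\Gamma-1)/(3\Gamma-2)})$ & $\Theta(m^{1/4})$\\
\hline
\end{tabular}
\end{table}

\section{Row-sparse coverage problems}

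The application in \cite{ADWS} is the placement of gateways in a low-power wide-area network. There, $\Delta$ counts the devices within range of one gateway site, and $\Gamma$ counts the sites within range of one device. When devices are much denser than candidate sites, $\Gamma$ is much smaller than $\Delta$, and so is $\sqrt{\Gamma\Delta}$.

Formally, there is a set $\users$ of $m$ users and a set $\facs$ of $n$ facilities. Facility $i$ has a cost $c_i>0$ and contributes $a_{ij}\ge0$ toward the requirement $r_j>0$ of user $j$. A set $X\subseteq\facs$ {\it serves} $j$ if
\[
\sum_{i\in X}a_{ij}\ge r_j .
\]
We write $c(X)=\sum_{i\in X}c_i$, and $c^*_J$ for the least cost of a set that serves every user in $J$. Let $N(j)=\{i:a_{ij}>0\}$, and assume that $N(j)$ serves $j$. For $S\subseteq\users$, let $\deg_i(S)$ be the number of users $j\in S$ with $i\in N(j)$. An instance has {\it row sparsity} $\Gamma$ and {\it column sparsity} $\Delta$ if
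\[
|N(j)|\le\Gamma\quad\forall j\in\users,\qquad\qquad \deg_i(\users)\le\Delta\quad\forall i\in\facs .
\]
Set cover is the case in which any one facility of $N(j)$ serves $j$. Vertex cover is set cover with $\Gamma=2$, where the users are the edges of a graph. Statements about running time assume rational data.

\section{Cost-sharing schemes and mechanisms}

A {\it scheme} assigns a cost-share $\xi_j(S)\ge0$ to each member $j$ of each set $S\subseteq\users$. It has the core property if
\[
\sum_{j\in J}\xi_j(S)\le c^*_J,\qquad\forall J\subseteq S\subseteq\users,
\]
and it is {\it cross-monotonic} if $\xi_j(T)\le\xi_j(S)$ whenever $j\in S\subseteq T$. Both properties are preserved by averaging schemes. We abbreviate the revenue $\sum_{j\in S}\xi_j(S)$ to $\xi(S)$. A scheme with the core property has price-of-fair-sharing at most $\alpha$ on $S$ if $c^*_S\le\alpha\,\xi(S)$. When no set is named, this is required for all $S$. Each of our upper bounds also constructs a set $X$ that serves $S$ and satisfies $c(X)\le\alpha\,\xi(S)$.

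A {\it mechanism} deterministically maps a vector of real bids to a set of served users and a vector of payments. We impose the usual axioms \cite{PV}. An unserved user pays nothing, a served user pays between zero and her bid, and each user has a bid that secures service whatever the others do. A negative bid is thus a way to opt out. A user's utility is her valuation minus her payment if she is served, and zero otherwise. The mechanism is {\it group-strategyproof} if no coalition can misreport so that one of its members gains and none of them loses. (A weaker notion forbids only deviations in which every member gains. It permits far better cost recovery \cite{MRS}, and our lower bounds do not apply to it.)

Moulin and Shenker \cite{MS} turn any cross-monotonic scheme into a group-strategyproof mechanism. Starting from $S=\users$, one repeatedly removes a user whose bid is below $\xi_j(S)$, and then charges the remaining users their shares. For upper bounds it therefore suffices to construct schemes.

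For lower bounds, we use the characterization of Pountourakis and Vidali \cite{PV}. The first assertion below goes back to \cite{IMM}. The second is condition (a) of the {\it fence monotonicity} property, which \cite[Theorem~1]{PV} shows to be necessary.

\begin{theorem}[Pountourakis and Vidali \cite{PV}]
\label{thm:pv}
In a group-strategyproof mechanism, the payment of a served user $j$ is a function $\pi_j(S)$ of the served set $S$ alone. Moreover, for all $L\subseteq U\subseteq\users$, there is a set $S$ with $L\subseteq S\subseteq U$ such that
\[
\pi_j(S)\le\pi_j(T)\qquad\text{whenever }L\subseteq T\subseteq U\text{ and }j\in S\cap T .
\]
\end{theorem}

By the axioms, every set $S$ is served under some bids. Hence $\pi$ is a scheme, and the core property and the price-of-fair-sharing of a mechanism are defined to be those of $\pi$.

\section{Cost-shares that respond to congestion}

The scheme in \cite{ADWS} divides each user's stand-alone dual value by $\Delta$. In effect, it assumes that all of her facilities are as crowded as the most crowded one. We instead discount each facility according to its own load.

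\begin{theorem}
\label{thm:sqrt}
For every $\epsilon>0$, every CIP has a cross-monotonic scheme with the core property and price-of-fair-sharing at most
\[
(1+\epsilon)\min\{\Delta,\ 2\sqrt{\Gamma\Delta}\}.
\]
The shares, and a solution whose cost meets this bound, can be computed in time polynomial in the input size and $1/\epsilon$.
\end{theorem}

Fix a number $d_j>0$ for each user, independent of $S$. For now, $d_j$ should be thought of as her stand-alone cost. For $j\in S$ and $i\in N(j)$, define a stake, a load, and a price by
\[
w_{ij}=\min\{c_i,d_j\},\quad
W_i(S)=\!\!\sum_{j'\in S:\,i\in N(j')}\!\!w_{ij'},\quad
p_{ij}(S)=w_{ij}\min\Big\{1,\frac{c_i}{W_i(S)}\Big\}.
\]
The {\it proportional share} of $j$ is the least that she can pay for service at these prices:
\begin{equation}
\label{eq:prop}
\rho_j(S)=\min\Big\{\sum_{i\in X}p_{ij}(S):\ X\subseteq N(j)\text{ serves }j\Big\}.
\end{equation}
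For unit-cost vertex cover and $d_j=1$, this is the rule of \cite{IMM} that charges an edge the reciprocal of the larger degree of its endpoints.

\begin{lemma}
\label{lem:prop}
The scheme $\rho$ is cross-monotonic and has the core property. Moreover, for $K\ge1$, the set $B=\{i:W_i(S)>Kc_i\}$ satisfies
\[
c(B)\le\frac{\Gamma}{K}\sum_{j\in S}d_j,
\qquad\text{and}\qquad
p_{ij}(S)\ge\frac{w_{ij}}{K}\quad\forall j\in S,\ i\in N(j)\setminus B .
\]
\end{lemma}

\paragraph{Proof.}
Loads grow with $S$, so prices and shares can only fall. Let $J\subseteq S$, and let $X$ be an optimal solution for $J$. Each $j\in J$ may choose $X\cap N(j)$ in (\ref{eq:prop}), and the prices of a facility $i$ add up to at most $c_i$. Thus $\sum_{j\in J}\rho_j(S)\le c(X)$. Next, $K\,c(B)\le\sum_iW_i(S)\le\Gamma\sum_{j\in S}d_j$. The last claim follows from the definition of the prices.\hfill$\square$

\paragraph{Proof of Theorem \ref{thm:sqrt}.}
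Choose $\delta\in(0,1)$ with $(1+\delta)/(1-\delta)=1+\epsilon$. Using an approximation scheme for minimum-cost knapsack \cite{KPP}, find for each user a set $Y_j$ that serves her at cost at most $(1+\delta)c^*_{\{j\}}$. Put $d_j=c(Y_j)/(1+\delta)$, so that $d_j\le c^*_{\{j\}}$.

Fix $S$ and write $p_j(X)=\sum_{i\in X}p_{ij}(S)$. Every $X\subseteq N(j)$ satisfies
\begin{equation}
\label{eq:stake}
\sum_{i\in X}w_{ij}\ge\min\{c(X),d_j\}.
\end{equation}
Since $W_i(S)\le\Delta c_i$, we have $p_{ij}(S)\ge w_{ij}/\Delta$. Therefore
\begin{equation}
\label{eq:floor}
p_j(X)\ge d_j/\Delta\qquad\text{whenever }X\subseteq N(j)\text{ serves }j.
\end{equation}

To make (\ref{eq:prop}) tractable, round each $p_{ij}(S)$ down to a multiple of $\delta d_j/(\Gamma\Delta)$. In this unit the prices are integers of size at most $\Gamma\Delta/\delta$, so dynamic programming finds an exact minimizer $X_j$. Let $\xi_j(S)$ be its rounded price. The unit does not depend on $S$, so $\xi$ is cross-monotonic. It has the core property because $\xi\le\rho$. By (\ref{eq:floor}),
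\[
\xi_j(S)\ge p_j(X_j)-\delta d_j/\Delta\ge(1-\delta)\,p_j(X_j).
\]
Put $Q=\sum_{j\in S}p_j(X_j)$. Then $Q\le\xi(S)/(1-\delta)$ and $\sum_{j\in S}d_j\le\Delta Q$.

We build two solutions. The first is $\bigcup_{j\in S}Y_j$, which costs at most $(1+\delta)\Delta Q$. For the second, take $K=\sqrt{\Gamma\Delta}$ and open the set $B$ of Lemma~\ref{lem:prop}, at cost at most $\Gamma\Delta Q/K=KQ$. Then, for each $j\in S$, open the cheaper of $X_j\setminus B$ and $Y_j$. Either choice serves $j$. By (\ref{eq:stake}) and Lemma~\ref{lem:prop}, the added cost is at most
\[
(1+\delta)\min\{c(X_j\setminus B),d_j\}\le(1+\delta)\sum_{i\in X_j\setminus B}w_{ij}\le(1+\delta)K\,p_j(X_j).
\]
The second solution thus costs at most $2(1+\delta)KQ$. The cheaper of the two solutions meets the claimed bound.\hfill$\square$

\section{Cost-shares from hashed constraints}

On a set of $k$ users, a facility can have degree $k$, and the preceding argument gives only $O(\sqrt{\Gamma k})$. Its weakness is that a crowd at a facility lowers everyone's price there, even if the whole crowd could be served by a single other facility. To do better, we make such a crowd count as only a few users.

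\begin{theorem}
\label{thm:hash}
Consider a CIP of row sparsity $\Gamma\ge2$. Each of the following bounds on the price-of-fair-sharing is attained by a cross-monotonic scheme with the core property:
\begin{enumerate}
\item[(a)] $O(\Gamma^3\,n^{(\Gamma-1)/\Gamma})$;
\item[(b)] $O(\Gamma^3\,k^{(\Gamma-1)/(2\Gamma-1)})$ on all sets of at most $k$ users, for any given $k\le m$;
\item[(c)] $O(\Gamma^3\,m^{(\Gamma-1)/(3\Gamma-2)})$.
\end{enumerate}
The hidden constants are absolute. The shares, and a solution whose cost meets the bound, can be computed deterministically in time polynomial in the input size and $2^\Gamma$.
\end{theorem}

We color the facilities at random and identify constraints that have the same color pattern. This device comes from color-coding \cite{AYZ}, and Chitnis \textit{et al.} \cite{CCE} use it to sketch matchings and hitting sets in data streams. Here each pattern becomes a public good with a fixed price.

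A {\it clause} of user $j$ is a set $C\subseteq N(j)$ such that $N(j)\setminus C$ does not serve $j$. Clauses are non-empty, and a set that serves $j$ meets all of her clauses. If $X$ does not serve $j$, then $N(j)\setminus X$ is a clause of $j$. The {\it scale} $t(C)$ is the largest number of the form $2^a$, $a\in\Z$, that is at most $\min_{i\in C}c_i$.

The construction has one parameter $P=2^b$, where $b\ge 0$ is an integer. Write $P=h_1\cdots h_\Gamma$ with each $h_s\in\{2^{\lfloor b/\Gamma\rfloor},2^{\lceil b/\Gamma\rceil}\}$, and put $h=2^{\lfloor b/\Gamma\rfloor}$ and $D=P/h$. Then
\begin{equation}
\label{eq:D}
P^{1-1/\Gamma}\le D\le2P^{1-1/\Gamma}.
\end{equation}

Each clause $C$ is given a {\it word} $(y_1,\dots,y_\Gamma)$. List the facilities $i\in C$ with $c_i<2h\,t(C)$ in order of increasing cost, breaking ties by index, and fill the remaining positions with a symbol private to $C$. The first letter is always a cheapest facility of $C$. A {\it coloring} $\varphi$ assigns a value $\varphi_s(y)\in\{1,\dots,h_s\}$ to each position $s$ and each letter $y$. It places $C$ in the {\it cell}
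\[
\big(t(C);\ \varphi_1(y_1),\dots,\varphi_\Gamma(y_\Gamma)\big).
\]
There are $P$ cells of each scale $t$, and each of them has price $t/(3\Gamma D)$. A user {\it occupies} the cells of her clauses. Given $S$, divide the price of each occupied cell equally among the users of $S$ who occupy it. The {\it cell share} $\kappa_j(S)$ is the total charged to $j$, averaged over a family of colorings that is fixed in advance.

A small family suffices. A coloring is a bit string, and whether two given clauses share a cell depends on at most $2b$ of its bits. The constructions in \cite{NN,AGHP} give an explicit family of strings in which any $2b$ bits take each value with probability at most $2^{-2b}+\eta$. Its size is polynomial in $b$, $1/\eta$, and the logarithm of the string length. We take $\eta=P^{-2}$. Two clauses then share a cell with at most twice the probability that they would under a uniformly random coloring. There are at most $m2^\Gamma$ clauses, so $\kappa$ can be computed in time polynomial in the input size, $2^\Gamma$, and $P$.

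We will also use the {\it bottleneck share}
\[
\beta_j(S)=\max_{C\text{ a clause of }j}\ \min_{i\in C}\ \frac{c_i}{\deg_i(S)} .
\]

\begin{lemma}
\label{lem:core}
The schemes $\kappa$ and $\beta$ are cross-monotonic and have the core property.
\end{lemma}

\paragraph{Proof.}
Adding users can only increase degrees and the number of occupants of a cell, so both schemes are cross-monotonic. Let $J\subseteq S$, and let $X$ be an optimal solution for $J$. It meets every clause of every user in $J$. Hence $\beta_j(S)\le\sum_{i\in X\cap N(j)}c_i/\deg_i(S)$ for $j\in J$, and these bounds add up to at most $c(X)$.

For $\kappa$, fix a coloring. The users in $J$ pay at most the total price of the cells that they occupy. It thus suffices to show, for each facility $i$, that the clauses containing $i$ lie in cells of total price at most $c_i$. All such clauses have scale $t\le c_i$.

Consider first a scale with $c_i<2ht$. Then $i$ is a letter of each of these clauses. If it is in position $s$, the cell has $s$-th color $\varphi_s(i)$, which leaves $P/h_s\le D$ possibilities. So at most $\Gamma D$ cells are involved, of total price at most $t/3$. The sum over all scales $t\le c_i$ is at most $2c_i/3$.

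The remaining scales satisfy $t\le c_i/(2h)$. All $P=hD$ cells of such a scale together have price $ht/(3\Gamma)$. The sum over these scales is at most $c_i/3$.\hfill$\square$

\medskip
To bound the revenue from below, we compare it with the output of Algorithm~\ref{alg:pack}. This is a variant of the primal-dual algorithm of Bar-Yehuda and Even \cite{BYE}.

\begin{center}
\begin{minipage}{.88\linewidth}
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{users $S$, and an initial set of facilities $X_0$}
$X\gets X_0$; \ $M\gets\emptyset$; \ every facility has credit $0$\;
\While{$X$ does not serve some $j\in S$}{
 add the clause $C=N(j)\setminus X$ to $M$, with owner $j$\;
 increase the credit of each $i\in C$ by $t(C)$\;
 add to $X$ each facility $i$ whose credit is at least $c_i/2$\;
}
\Return{$X,M$}
\caption{A clause-packing algorithm}
\label{alg:pack}
\end{algorithm}
\end{minipage}
\end{center}

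\begin{lemma}
\label{lem:pack}
Algorithm~\ref{alg:pack} returns a set $X$ that serves $S$ and a family $M$ with the following properties.
\begin{enumerate}
\item[(i)] $|M|\le n$, each user owns at most $\Gamma$ clauses, and
\[
c(X)\le c(X_0)+2\Gamma\sum_{C\in M}t(C).
\]
\item[(ii)] If $M'\subseteq M$ has at most $P$ clauses of each scale, then
\[
\sum_{C\in M'}t(C)\le9\Gamma^2D\,\kappa(S).
\]
\item[(iii)] Let $S\subseteq T\subseteq\users$ and $K>0$. In each scale, at most $|T|/K$ clauses $C\in M$ satisfy $t(C)>\Gamma K\beta_j(T)$, where $j$ is the owner of $C$.
\end{enumerate}
\end{lemma}

\paragraph{Proof.}
The first letter of a clause $C$ costs less than $2t(C)$, so it enters $X$ as soon as $C$ enters $M$. Later clauses avoid $X$. Thus the clauses in $M$ have distinct first letters, which gives termination and the first two claims in (i). The cost bound holds because each facility in $X\setminus X_0$ has credit at least half its cost, and $C$ hands out at most $\Gamma t(C)$ credit.

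A facility joins new clauses only while its credit is below half its cost. Consequently,
\begin{equation}
\label{eq:mult}
\text{facility $i$ lies in at most $\lceil c_i/(2t)\rceil$ clauses of $M$ of scale $t$.}
\end{equation}

For (ii), let $M'_t$ consist of the clauses of $M'$ of scale $t$, and fix $C\in M'_t$. Suppose that the word of another clause of $M'_t$ agrees with that of $C$ in some position. This is not the first position, and the common letter is a facility of cost below $2ht$. By (\ref{eq:mult}), there are at most $(\Gamma-1)h$ such clauses. Each of them has a different first letter from $C$, and so shares its cell with probability at most $2/h$. Every other clause of $M'_t$ differs from $C$ in all positions, and shares its cell with probability at most $2/P$.

Let $Z_C$ be the number of clauses of $M'_t$ in the cell of $C$. We have shown that
\[
\E[Z_C]\le1+2(\Gamma-1)+2\le3\Gamma .
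\]
The number of cells that contain a clause of $M'_t$ is $\sum_{C\in M'_t}1/Z_C$. By Jensen's inequality, its expectation is at least $|M'_t|/(3\Gamma)$. All of these cells are occupied by users of $S$, and each yields revenue $t/(3\Gamma D)$. Summing over the scales proves (ii).

For (iii), a clause of scale $t$ that satisfies the inequality contains a facility $i$ with
\[
\frac{c_i}{\deg_i(T)}\le\beta_j(T)<\frac{t}{\Gamma K}.
\]
Since $c_i\ge t$, we have $\lceil c_i/(2t)\rceil\le c_i/t<\deg_i(T)/(\Gamma K)$. By (\ref{eq:mult}), the number of such clauses is at most $\sum_i\deg_i(T)/(\Gamma K)\le|T|/K$.\hfill$\square$

\paragraph{Proof of Theorem \ref{thm:hash}.}
Let $(e,z)$ be $(0,n)$, $(1,k)$, and $(2,m)$ in parts (a), (b), and (c), respectively. Choose $P$ to be the least power of two with $P^{1+e(1-1/\Gamma)}\ge z$. Then $P\le2z$, and (\ref{eq:D}) gives
\[
PD^e\ge z,\qquad\qquad D\le4\,z^{(\Gamma-1)/(\Gamma+e(\Gamma-1))}.
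\]
It therefore suffices to achieve a price of $O(\Gamma^3D)$ in each part.

For (a), use the scheme $\kappa$ and run Algorithm~\ref{alg:pack} with $X_0=\emptyset$. Since $|M|\le n\le P$, Lemma~\ref{lem:pack}(ii) applies to all of $M$. Hence $c(X)\le18\Gamma^3D\,\kappa(S)$.

For (b), use $(\kappa+\beta)/2$, again with $X_0=\emptyset$. Let $|S|\le k$, and let $M'$ consist of the clauses with $t(C)>\Gamma D\beta_j(S)$, where $j$ is the owner. By Lemma~\ref{lem:pack}(iii), there are at most $k/D\le P$ of them in each scale. The scales of the other clauses add up to at most $\Gamma^2D\,\beta(S)$, because each user owns at most $\Gamma$ clauses. Hence
\[
c(X)\le2\Gamma\big(9\Gamma^2D\,\kappa(S)+\Gamma^2D\,\beta(S)\big).
\]

For (c), define $\rho$ by (\ref{eq:prop}) with $d_j=\Gamma D^2\beta_j(\users)$. It can be evaluated by listing the subsets of $N(j)$. We use the scheme $(\kappa+\beta+\rho)/3$. Let $X_0$ be the set $B$ of Lemma~\ref{lem:prop} for $K=\Gamma D$. As $\beta$ is cross-monotonic,
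\[
c(X_0)\le\Gamma D\sum_{j\in S}\beta_j(\users)\le\Gamma D\,\beta(S).
\]
Let $M'$ consist of the clauses with $t(C)>d_j$, where $j$ is the owner. Lemma~\ref{lem:pack}(iii), with $T=\users$ and $K=D^2$, shows that there are at most $m/D^2\le P$ of them in each scale.

Now take $C\in M\setminus M'$ with owner $j$. Every $i\in C$ lies outside $B$ and has $w_{ij}\ge t(C)$, so $p_{ij}(S)\ge t(C)/(\Gamma D)$. Any set that serves $j$ meets $C$, and therefore $t(C)\le\Gamma D\rho_j(S)$. Altogether,
\[
c(X)\le\Gamma D\,\beta(S)+2\Gamma\big(9\Gamma^2D\,\kappa(S)+\Gamma^2D\,\rho(S)\big).
\]
In all three parts, cross-monotonicity and the core property follow from Lemmas~\ref{lem:prop} and~\ref{lem:core}.\hfill$\square$

\medskip
The scheme in part (b) depends on $k$. In the exact setting of Immorlica \textit{et al.} \cite{IMM}, neither this tuning nor hashing is needed, because their own rule already has the optimal exponent.

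\begin{proposition}
For unit-cost vertex cover on a simple graph, the shares $\xi_{uv}(S)=1/\max\{\deg_u(S),\deg_v(S)\}$ satisfy $c^*_S\le4|S|^{1/3}\xi(S)$ for every $S$.
\end{proposition}

\paragraph{Proof.}
Let $K=|S|^{1/3}\ge1$, and let $A$ be the set of vertices of degree at least $2K$ in $S$. Then $|A|\le K^2$. An edge that misses $A$ pays more than $1/(2K)$, so $c^*_S\le|A|+2K\xi(S)$.

Order the vertices by decreasing degree. Each of the first $\min\{|A|,\lceil K\rceil\}$ vertices has fewer than $K$ earlier neighbors. At least half of its edges therefore lead to later vertices, and these edges pay at least $1/2$ in total. Hence $\xi(S)\ge\min\{|A|,K\}/2\ge|A|/(2K)$, and the claim follows.\hfill$\square$

\section{Lower bounds for group-strategyproof mechanisms}

Both lower bounds use unit-cost set cover, and both build on the symmetry argument of Immorlica \textit{et al.} \cite{IMM}. We construct a set $L$ of users that is expensive to serve and a set $H$ of {\it helpers} that is cheap to serve. Each user $\ell\in L$ shares a facility with many helpers from whom she cannot be distinguished, so she pays little in their company.

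Cross-monotonicity would let us examine $\ell$ and her helpers in isolation. For a general mechanism, the symmetry must survive the presence of all of $L$.

\begin{lemma}
\label{lem:witness}
Let $L,H\subseteq\users$, and let $R_\ell\subseteq H$ for each $\ell\in L\setminus H$. Suppose that a group-strategyproof mechanism with the core property has price-of-fair-sharing at most $\alpha$ on every subset of $L\cup H$. Then
\[
c^*_L\le\alpha\Big(c^*_H+\sum_{\ell\in L\setminus H}\pi_\ell(L\cup R_\ell)\Big).
\]
If $\pi$ is cross-monotonic, then $\pi_\ell(L\cup R_\ell)$ may be replaced by $\pi_\ell(\{\ell\}\cup R_\ell)$.
\end{lemma}

\paragraph{Proof.}
Apply Theorem~\ref{thm:pv} with $U=L\cup H$, and let $S$ be the resulting set. Each $\ell\in L\setminus H$ pays at most $\pi_\ell(L\cup R_\ell)$ in $S$. The other users of $S$ lie in $H$, so by the core property they pay at most $c^*_H$ together. Also, $c^*_L\le c^*_S\le\alpha\,\pi(S)$. The last claim is immediate from cross-monotonicity.\hfill$\square$

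\medskip
We first match parts (a) and (b) of Theorem~\ref{thm:hash}.

\begin{theorem}
\label{thm:lowerk}
For all integers $\Gamma,q\ge2$, there is a unit-cost set cover instance with row sparsity $\Gamma$ and at most $\Gamma^2q^\Gamma$ facilities for which the following holds. Every group-strategyproof mechanism with the core property has price-of-fair-sharing at least $q^{\Gamma-1}/2$ on some set of at most $\Gamma q^{2\Gamma-1}$ users. For $\Gamma=2$, the instance has at most $4q^4$ users in all.
\end{theorem}

For fixed $\Gamma$, taking $q$ as large as a given bound on $n$ or $k$ allows yields $\Omega(n^{(\Gamma-1)/\Gamma})$ and $\Omega(k^{(\Gamma-1)/(2\Gamma-1)})$. The instance for $\Gamma=2$ yields $\Omega(m^{1/4})$. That instance is a bipartite form of the one in \cite{IMM}, where a user is hidden in a star. For larger $\Gamma$ we hide her in a grid of $q^{\Gamma-1}$ users, all the rest of which can be served by only $(\Gamma-1)(q-1)$ facilities.

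\paragraph{Proof of Theorem \ref{thm:lowerk}.}
Put $g=\Gamma-1$, $\nu=gq^\Gamma$, and $V=\{1,\dots,\nu+q-1\}$. The users are the tuples $x=(x_0,\dots,x_g)\in V^\Gamma$. For each position $s$ and each $v\in V$, a facility $(s,v)$ serves the users with $x_s=v$. Since $|V|\le\Gamma q^\Gamma$, the instance has the stated size.

Let $A=\{\nu+1,\dots,\nu+q-1\}$. For $a=1,\dots,\nu$, define
\[
\ell^a=(a,\dots,a),\qquad G^a=\{a\}\times(A\cup\{a\})^g,\qquad R_{\ell^a}=G^a\setminus\{\ell^a\}.
\]
Let $L=\{\ell^1,\dots,\ell^\nu\}$ and $H=\bigcup_aR_{\ell^a}$. No facility serves two users of $L$, so $c^*_L=\nu$. Every helper has a coordinate $x_s\in A$ with $s\ge1$, so $c^*_H\le g(q-1)$. Moreover, $|L\cup H|=\nu q^g\le\Gamma q^{2\Gamma-1}$.

Let $\sigma$ apply an independent, uniformly random permutation of $V$ to each coordinate. This is a symmetry of the instance. Fix $a$, and consider the maps that permute $A\cup\{a\}$ separately in each of the coordinates $1,\dots,g$. They fix every user of $L\setminus\{\ell^a\}$, and they act transitively on $G^a$. Composing $\sigma$ with such a map does not change its distribution. Hence the expected payment
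\[
\E\big[\pi_{\sigma x}(\sigma(L\cup G^a))\big]
\]
is the same for all $x\in G^a$. A single facility serves $\sigma G^a$, so by the core property these $q^g$ expectations add up to at most $1$. Each is therefore at most $q^{-g}$.

Suppose that the price is at most $\alpha$ on all sets of at most $\Gamma q^{2\Gamma-1}$ users. Apply Lemma~\ref{lem:witness} to the images of our sets under $\sigma$, and take expectations. This gives
\[
\nu\le\alpha\big(g(q-1)+\nu q^{-g}\big)\le2\alpha gq,
\]
and so $\alpha\ge q^{\Gamma-1}/2$.\hfill$\square$

\medskip
Matching Theorem~\ref{thm:sqrt} takes two further ingredients. The whole instance must have column sparsity $\Delta$, and each helper must lower the prices of about $\Gamma$ users at once. A covering code in a grid provides both.

\begin{theorem}
\label{thm:lowerD}
For all integers $\Gamma,\Delta\ge2$, there is a unit-cost set cover instance with row sparsity $\Gamma$ and column sparsity $\Delta$ for which the following hold, where $\theta=\min\{\Delta,\sqrt{\Gamma\Delta}\}$.
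\begin{enumerate}
\item[(a)] Every cross-monotonic scheme with the core property has price-of-fair-sharing at least $\theta/10$.
\item[(b)] Every group-strategyproof mechanism with the core property has price-of-fair-sharing at least $\theta/(120\log_2\Gamma)$.
\end{enumerate}
\end{theorem}

\paragraph{Proof of Theorem \ref{thm:lowerD}.}
Replacing $\Gamma$ by $\min\{\Gamma,\Delta\}$, we may assume that $\Gamma\le\Delta$ and $\theta=\sqrt{\Gamma\Delta}$. The price is always at least $1$, so we may also assume that $\theta\ge10$. Put
\[
\lambda=\lfloor\log_2\Gamma\rfloor,\quad g=2^\lambda-1,\quad
v=\big\lceil\sqrt{\Delta/\Gamma}\,\big\rceil,\quad
q=\lfloor\Delta/(2v)\rfloor,\quad \Lambda=2vq .
\]
Since $v\le2\sqrt{\Delta/\Gamma}$, we have $\Delta/(2v)\ge\theta/4\ge1$. It follows that
\begin{equation}
\label{eq:params}
q\ge\theta/8,\qquad 2^\lambda v\ge\theta/2,\qquad \lambda\le\Delta/2\le\Lambda\le\Delta .
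\end{equation}

Let $\Sigma=\Z_2\times\Z_v\times\{1,\dots,q\}$, an alphabet of size $\Lambda$. We call the first two components of a symbol its {\it bit} and its {\it residue}. The users are the $m=\Lambda^{g+1}$ points $(x_0,\dots,x_g)\in\Sigma^{g+1}$. The facilities are the axis-parallel lines, and a line serves its points. Each point lies on $g+1\le\Gamma$ lines, and each line has $\Lambda\le\Delta$ points.

We first construct the helpers. The binary Hamming code of length $g$ contains a $2^{-\lambda}$ fraction of all binary words, and every word is within distance one of a codeword. As in Blokhuis and Lam \cite{BL}, we lift it to the larger alphabet by adding one linear constraint. Let $H_0$ be the set of points for which the bits of $x_1,\dots,x_g$ form a codeword and the residues of $x_1,\dots,x_g$ sum to zero. Coordinate $0$ is unconstrained, so $H_0$ is a union of parallel lines. Thus
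\begin{equation}
\label{eq:H}
c^*_{H_0}\le\frac{|H_0|}{\Lambda}=\frac{m}{\Lambda}\cdot\frac{1}{2^\lambda v}\le\frac{m}{\Lambda}\cdot\frac{2}{\theta}.
\end{equation}

Every point $x\notin H_0$ is on a common line with a set $R^0_x$ of $q$ points of $H_0$. To see this, let $s$ be the position whose bit must be flipped to obtain a codeword, or let $s=1$ if no flip is needed. Set the bit and the residue of $x_s$ so that both conditions hold. The third component of $x_s$ remains free.

Let $\sigma$ apply an independent, uniformly random permutation of $\Sigma$ to each coordinate. Put $H=\sigma H_0$, and $R_{\sigma x}=\sigma R^0_x$ for $x\notin H_0$. Since $\sigma$ maps lines to lines, the bound (\ref{eq:H}) also holds for $H$.

Suppose that, for each collinear set $G$ of $q+1$ points, we are given fixed numbers $y_\ell(G)\ge0$, $\ell\in G$, with sum at most $1$. We claim that
\begin{equation}
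\label{eq:avg}
\E\Big[\sum_{\ell\notin H}y_\ell(\{\ell\}\cup R_\ell)\Big]\le\frac{m}{q+1}\le\frac{8m}{\theta}.
\end{equation}
Indeed, fix $x\notin H_0$ and let $G=\{x\}\cup R^0_x$. The points of $G$ differ in one coordinate only, and permuting their symbols in that coordinate acts transitively on $G$. Given the set $\sigma G$, the point $\sigma x$ is therefore uniform in it. Hence $\E[y_{\sigma x}(\sigma G)]\le1/(q+1)$. Summing over $x$ proves the claim.

For (a), identify $\Sigma$ with $\Z_\Lambda$ in any way. Let $L$ be the set of points whose coordinates sum to $a$, where $a\in\Z_\Lambda$ is uniform and independent of $\sigma$. Every line contains exactly one point of $L$, so $c^*_L=m/\Lambda$. Each point belongs to $L$ with probability $1/\Lambda$. Let $\xi$ be a cross-monotonic scheme with the core property and price $\alpha$. The core property allows us to take $y_\ell(G)=\xi_\ell(G)$ in (\ref{eq:avg}). Apply the cross-monotonic form of Lemma~\ref{lem:witness} to the Moulin--Shenker mechanism of $\xi$, and take expectations. We obtain
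\[
\frac m\Lambda\le\alpha\cdot\frac m\Lambda\Big(\frac2\theta+\frac8\theta\Big),
\]
which is (a).

For (b), this choice of $L$ does not work, because the rest of $L$ reveals which point of $\{\ell\}\cup R_\ell$ is $\ell$. Instead, put each point in $L$ with probability $\lambda/\Lambda$, independently of the other points and of $\sigma$. Define $y_\ell(G)=\E_L[\pi_\ell(L\cup G)]$. For collinear $G$, these numbers sum to at most $1$ by the core property. When $\ell\in G$, the set $L\cup G$ is independent of the event $\ell\in L$. Hence, for fixed $\sigma$ and $\ell\notin H$,
\[
\E_L\big[\mathbf 1[\ell\in L]\,\pi_\ell(L\cup R_\ell)\big]=\frac\lambda\Lambda\;y_\ell(\{\ell\}\cup R_\ell).
\]
Combining Lemma~\ref{lem:witness} with (\ref{eq:H}) and (\ref{eq:avg}) gives
\begin{equation}
\label{eq:gsp}
\E[c^*_L]\le\alpha\cdot\frac m\Lambda\Big(\frac2\theta+\frac{8\lambda}\theta\Big)\le\alpha\cdot\frac m\Lambda\cdot\frac{10\lambda}{\theta}.
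\end{equation}

It remains to show that $L$ is expensive. Call a point {\it crowded} if some line through it contains at least $6\lambda$ other points of $L$. On one line, the number of these other points is binomial with mean at most $\lambda$. By a Chernoff bound \cite[Theorem~4.4]{MU}, it reaches $6\lambda$ with probability at most $2^{-6\lambda}$. A point is thus crowded with probability at most $2^\lambda\cdot2^{-6\lambda}\le1/2$, independently of whether it lies in $L$. A line contains at most $6\lambda$ uncrowded points of $L$. Therefore
\[
\E[c^*_L]\ge\frac{1}{6\lambda}\cdot\frac{\lambda m}{2\Lambda}=\frac{m}{12\Lambda}.
\]
Together with (\ref{eq:gsp}), this yields $\alpha\ge\theta/(120\lambda)$.\hfill$\square$

\medskip
Theorems~\ref{thm:sqrt}--\ref{thm:lowerD} establish every entry of Table~\ref{tab:results}. For fixed $\Gamma$, the core property alone costs only a constant factor \cite{ADWS}, so the polynomial growth in the table comes from adding group-strategyproofness.

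Two gaps remain. When $\Gamma$ grows, we do not know whether a mechanism that is not cross-monotonic can gain any part of the factor $\log\Gamma$ in Theorem~\ref{thm:lowerD}(b). In terms of the population size $m$, our bounds meet only for $\Gamma=2$. For fixed $\Gamma\ge3$, the correct exponent lies between $1/4$ and $(\Gamma-1)/(3\Gamma-2)$, and we leave its value open.

\end{document}
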